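# Iterated Supervised Learning Can Need a Policy Nearly as Large as the Transition Table

Claude

*Autonomous unpublished manuscript*

## Abstract

Goal-conditioned supervised learning (GCSL) trains a policy by imitating its own trajectories, relabeled with the states they visited. In deterministic environments every relabeled action is correct, so one might expect any policy class that contains an optimal policy to suffice. We show that the required capacity can instead be nearly that of a complete model of the environment. For every class described by at most $|\mathcal S|/\operatorname{polylog}|\mathcal S|$ bits, we construct a deterministic environment in which a fixed three-line policy carries out every feasible command. Yet if data generated by the class reach goals with constant probability, every member that fits the relabeled data as well as a goal-blind baseline succeeds with probability $o(1)$. GCSL with fits of this quality therefore has a vanishing long-run success rate, even with greedy actions and perfect initial demonstrations. The capacity threshold is tight up to logarithmic factors. Under a stronger assumption on the fits, we also prove a lower bound for relabeling with final states only.

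## 1 Introduction

Much of the appeal of reducing reinforcement learning (RL) to supervised learning lies in how little it seems to ask of the function approximator. A model-based method has to represent the dynamics, and a temporal difference method has to represent its own Bellman backups. An imitation learner, it appears, only has to represent a good policy.

GCSL (Ghosh et al., 2019) brings this approach to goal reaching. It treats each segment of a trajectory as a demonstration of how to get from the segment's first state to its last. Ghosh et al. prove that, with deterministic dynamics and full-support data, a policy uniformly close to the *unrestricted* maximizer of their objective is nearly optimal. They also report that larger networks work much better in practice. Their analysis leaves open how large the network must be. Can closeness to the unrestricted maximizer be replaced by good optimization over a class that contains an optimal policy?

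In this paper, we show that it cannot, and that enlarging the class does not help in the worst case until it can nearly store the transition table. Relabeling creates examples in which an action is correct because of a particular fact about the dynamics. A small policy cannot store these facts, so it cannot distinguish such examples from the commands it receives at test time. Likelihood then favors the most common label over an action that is always correct.

Our main contribution is a lower bound of $|\mathcal S|/\operatorname{polylog}|\mathcal S|$ bits for the all-pairs relabeling used by GCSL. It holds for any architecture and for any data generated by policies in the class, provided that the data reach goals with constant probability. The learner is only assumed to fit its data about as well as a baseline that ignores the goal. As consequences, one update can take success from $1$ to $o(1)$, and iteration does not restore the long-run success rate. We give an upper bound that matches up to logarithmic factors. We also show that final-state relabeling can stall when learning from scratch, if the learner competes with a stronger baseline.

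## 2 Preliminaries

**Goal reaching.** An environment has finite state and action sets $\mathcal S$ and $\mathcal A$, deterministic transitions, and a horizon $T$. The initial state $s_0\sim\rho$ and the goal $g\sim p$ are independent. A policy draws $a_t\sim\pi(\cdot\mid s_t,g,T-t)$, and its success probability is $J(\pi)=P(s_T=g)$. Its greedy version $\pi^{\rm gr}$ plays a most likely action, with a fixed rule for ties.

**Relabeling.** Let $\mathcal D$ be a distribution over episodes, possibly an empirical one. GCSL minimizes the average loss over all segments,

$$L_{\mathcal D}(\pi)=\frac{2}{T(T+1)}\,\mathbb E_{\mathcal D}\sum_{t\ge0,\ h\ge1,\ t+h\le T}-\ln\pi(a_t\mid s_t,s_{t+h},h).$$

We call $(s_t,a_t,s_{t+h},h)$ a *tuple*. In each iteration, GCSL runs the current policy for one episode, adds that episode to its buffer, and refits on the whole buffer.

The *coverage* $\sigma(\mathcal D)$ is the probability that an episode ends in the support of $p$. It is at least the success rate of the data.

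**Capacity.** We measure a finite policy class $\Pi$ by $\ln|\Pi|$. A network with $W$ weights of $r$ bits each has $\ln|\Pi|\le Wr$. Data are *$\Pi$-generated* if they are a mixture of the episode distributions of policies in $\Pi$ and of their greedy versions. The mixture may depend on the environment.

**Quality of fit.** A lower bound needs some assumption that the learner fits its data, since otherwise it could output a hard-coded optimal policy. Our environments have an absorbing failure state $\bot$. Let $\mathcal B$ consist of the policies that ignore the goal and depend only on $h$ and on whether $s=\bot$. Define

$$\operatorname{gap}_{\mathcal D}(\pi)=\max\Big\{0,\ L_{\mathcal D}(\pi)-\inf_{b\in\mathcal B}L_{\mathcal D}(b)\Big\}.$$

Let $\mathcal B_0\subset\mathcal B$ contain those policies whose probabilities are multiples of $1/((T+1)|\mathcal A|)$. Then $\ln|\mathcal B_0|=O(T|\mathcal A|\ln(T|\mathcal A|))$.

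For any distribution $q$ on $\mathcal A$, there are integers $n_a\ge T|\mathcal A|q(a)$ with sum $(T+1)|\mathcal A|$. Rounding to $\mathcal B_0$ therefore costs at most $\ln(1+1/T)$ per tuple. Hence **maximum likelihood over any class containing $\mathcal B_0$ has gap at most $1/T$.**

## 3 The Capacity Required by Self-Imitation

We first describe the environments and an optimal policy for them, and then state the lower bounds.

### 3.1 Lane Environments

Fix an integer $n\ge5$. Set $T=4n^2$ and $\ell=T-2n$. Let $\Sigma$ be an alphabet of $T^2$ letters, and let $X=\Sigma^n$ and $N=|X|=T^{2n}$.

The states are $\bot$ and the words over $\Sigma$ of length at most $n$. The actions are the letters, together with $\mathsf{coast}$ and $\mathsf{abort}$. Thus

$$N\le|\mathcal S|\le2N,\qquad T\le\ln^2|\mathcal S|,\qquad|\mathcal A|=T^2+2.$$

An environment is specified by $R=N/T^3$ *lanes*. Lane $i$ is a sequence $x_{i,0},\dots,x_{i,T-n-1}$ of words in $X$, and all lane words are distinct. To *advance* is to move to the next word of the lane, or from its last word to the empty word. The transitions are as follows.

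- **Open states** $x_{i,t}$, with $t<\ell$. The action $\mathsf{coast}$ advances. A letter advances if it is a *key*, meaning the first letter of some $x_{i,u}$ with $t<u\le t+2n$.
- **Gates** $x_{i,t}$, with $t\ge\ell$. Every letter advances.
- **Short words** $w$, with $|w|<n$. A letter $c$ leads to $wc$, provided that $wc$ is not a lane word.
- Every other state-action pair leads to $\bot$.

The initial state is uniform over the words $x_{i,0}$. The goal is uniform over the words of $X$ that lie in no lane. To succeed, the agent can coast for $\ell$ steps, pass $n$ gates, and spell the goal.

The following policy $\pi^*$ does not depend on the lanes. When it asks for a letter of $g$ that does not exist, it plays a fixed letter.

1. If $s=\bot$ or $g=\bot$, play $\mathsf{abort}$.
2. Otherwise, if $|s|<n$, play letter number $|s|+1$ of $g$.
3. Otherwise, play $\mathsf{coast}$ if $h>|g|+n$, and the first letter of $g$ if not.

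To see the difficulty, consider a demonstration by $\pi^*$ and a horizon $h\in\{n+1,\dots,2n\}$. Relabeling produces one tuple that runs from a gate to the goal, labeled with a letter. It also produces about $T$ tuples that run between two lane words, labeled $\mathsf{coast}$.

To a policy that has not memorized the lanes, both kinds of input look like a pair of random words. Playing the goal's first letter is correct on both kinds, but has poor likelihood. Coasting on both kinds has good likelihood, but fails at the gates.

### 3.2 Theoretical Analysis

Our main result shows that no small policy escapes this conflict.

**Theorem 3.1.** *Let $n\ge5$, and let $\Pi$ be any policy class on the spaces above with*

$$\ln|\Pi|\le\frac{|\mathcal S|}{2T^4}.$$

*There is a lane environment with the following properties.*

*(a) Whenever $g$ is reachable from $s$ in exactly $h\le T$ steps, $\pi^*$ reaches it in $h$ steps. In particular, $J(\pi^*)=1$.*

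*(b) For every $\Pi$-generated $\mathcal D$ and every $\pi\in\Pi$,*

$$\sigma(\mathcal D)\cdot\max\{J(\pi),J(\pi^{\rm gr})\}\ \le\ \frac{2700\ln T}{\sqrt T}+64\sqrt T\,\operatorname{gap}_{\mathcal D}(\pi).\tag{1}$$

Appendix A.1 contains the proof. We may take $\Pi$ to be the set of all policies with a program of at most $|\mathcal S|/(2T^4)$ bits. A single environment then defeats all architectures of that size at once.

For maximum likelihood over any $\Pi\supseteq\mathcal B_0\cup\{\pi^*\}$ within the size limit, the right side of (1) is $O(\ln T/\sqrt T)$. The bound becomes stronger as coverage improves, so better exploration does not avoid it. It also constrains the iterated algorithm (proof in Appendix A.2).

**Corollary 3.2.** *Let $\Pi$ be as in Theorem 3.1, with $\pi^*\in\Pi$. For $\gamma\ge0$, put $\varepsilon=2700\ln T/\sqrt T+64\gamma\sqrt T$. The environment can be chosen so that the following also hold.*

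*(a) If $\mathcal D$ is the episode distribution of $\pi^*$, every $\pi\in\Pi$ with gap at most $\gamma$ has $J(\pi)\le\varepsilon$ and $J(\pi^{\rm gr})\le\varepsilon$.*

*(b) Run GCSL from any policy in $\Pi$ and any finite initial buffer of episodes, with sampled or greedy actions. Suppose that each refit lies in $\Pi$ and has gap at most $\gamma$ on the current empirical buffer. Then, almost surely, the fraction of successful episodes has limit superior at most $\sqrt\varepsilon$.*

In part (a), the damage comes entirely from relabeling. Ordinary behavioral cloning on $K$ demonstrations from $\pi^*$ returns a policy that reproduces each of them with certainty. By a union bound over $\Pi$, its failure probability is at most $\ln(|\Pi|/\delta)/K$ with probability $1-\delta$.

The capacity threshold is tight up to logarithmic factors (proof in Appendix A.3).

**Proposition 3.3.** *Fix $\mathcal S$, $\mathcal A$, $T$ and a data policy $\beta$. There is a class $\Pi_\beta$ with $\ln|\Pi_\beta|\le|\mathcal S||\mathcal A|\ln|\mathcal S|+2|\mathcal S|$ that has the following property in every deterministic environment where $\rho$ and $p$ are uniform on subsets of $\mathcal S$. Let $\mathcal D$ be the episode distribution of $\beta$. Any minimizer of $L_{\mathcal D}$ over a superset of $\Pi_\beta$ reaches $g$ from $s$ with certainty whenever $P_{\mathcal D}(s_0=s,s_T=g)>0$.*

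With $\beta=\pi^*$, this gives coverage $1$, gap $0$ and success $1$ in every lane environment. Theorem 3.1 therefore fails at capacity $|\mathcal S|\operatorname{polylog}|\mathcal S|$.

One might respond by relabeling with final states only, which is the version that Ghosh et al. analyze. We now show that this version can stall when learning from scratch. We use $T=1$, where the two relabeling rules coincide.

A *decoy environment* has $N$ initial states and $m\ge2$ goal states, each sampled uniformly. It has $m^2$ actions. For each goal, one *direct* action leads to it. Each remaining action $a$ is a *decoy*, which leads from $s$ to a goal $z(s,a)$ given by a table. Playing the direct action for $g$ is always optimal.

Start from the uniform policy $\pi_1$. After $k$ iterations with population data, the buffer has action distribution

$$\beta_k(a\mid s)=\frac1{km}\sum_{j\le k}\sum_g\pi_j(a\mid s,g).$$

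Let $\bar P(g\mid a)$ be the true outcome distribution for a direct action, and the uniform distribution for a decoy. The *table-blind predictor* is

$$b_k(a\mid s,g)\propto\beta_k(a\mid s)\bar P(g\mid a).$$

**Theorem 3.4.** *For every $N$, $m$, $K\ge2$ and finite class $\Pi$, there is a decoy environment with the following property. Suppose that $\pi_2,\dots,\pi_K\in\Pi$, and that the population loss of each $\pi_{k+1}$ on the data of $\beta_k$ exceeds that of $b_k$ by at most $\gamma\ge0$. Then, for $2\le k\le K$,*

$$J(\pi_k)\le\frac6m+64(1+\ln K)^2\left(\frac\gamma2+\frac{K\ln(4|\Pi|)}{N}\right).$$

We prove this in Appendix A.4. The case $K=2$ is the setting of Theorem 3.2 of Ghosh et al.: deterministic dynamics and one fit to full-support data. Here $b_1$ is a single fixed policy, so maximum likelihood over any class containing it satisfies the hypothesis with $\gamma=0$. For large $m$, constant success then requires $\ln|\Pi|=\Omega(N)$.

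For later iterations, competing with $b_k$ is an additional assumption that optimality within $\Pi$ does not imply. Theorem 3.4 also concerns sampled actions only.

## 4 Related Work

Hindsight imitation is known to be biased under stochastic dynamics, where it imitates actions that were lucky (Paster et al., 2020, 2022; Štrupl et al., 2022; Eysenbach et al., 2022). Štrupl et al. (2025) prove optimality for deterministic dynamics and study stability near them, without function approximation. Our constructions borrow the intuition about luck, but apply it to deterministic transitions that the policy is too small to remember. Failures of stitching (Ghugare et al., 2024) involve start-goal pairs that are missing from the data. In Corollary 3.2(a), every test pair is demonstrated.

The closest work on capacity is that of Z. Zhou et al. (2024). They give deterministic environments in which return-conditioned supervised learning needs a two-layer network of constant width, whereas Bellman completeness needs width $\Omega(|\mathcal S|)$. In their comparison, the supervised method is only required to represent an optimal policy. We show that goal relabeling can impose a nearly linear requirement of its own, regardless of architecture. Brandfonbrener et al. (2022) give guarantees that depend on how well the class approximates the hindsight action distribution. For GCSL, our results show that realizability of an optimal policy cannot replace a condition of this kind.

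Joshi et al. (2025) show that maximum likelihood can fail on correct demonstrations, for two particular policy classes derived from a reward class. Their small-class example has a demonstrator outside the class. Theorem 3.1 applies to every sufficiently small class containing a fixed baseline, and the demonstrator may belong to the class.

Emmons et al. (2021) study the role of capacity empirically. J. Zhou et al. (2026) find that distant relabeled goals degrade performance, and explain this through mutual information. Our proofs use two familiar tools: hiding a simple latent process behind random state names (see, e.g., Golowich et al., 2024), and the Hellinger analysis of likelihood ratios (see, e.g., Foster et al., 2024).

## 5 Discussion and Future Work

GCSL does not explicitly learn a model, but in the worst case its policy must be almost as large as one. This remains true with deterministic dynamics, correct labels, and a short policy that solves every feasible command.

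The results have several limits. The environments are synthetic and the constants are large. Corollary 3.2(b) bounds the long-run success rate rather than each iterate. Our optimal policy uses the remaining horizon, as in the formal definition of GCSL, whereas the main implementation of Ghosh et al. omits that input. It remains open whether the same threshold holds when a policy without the horizon is optimal.

## Appendix A: Theoretical Analysis

We use one concentration bound. If $Y_1,\dots,Y_R\in[0,1]$ are independent with means at most $\mu$, then $\mathbb Ee^{Y_i}\le1+(e-1)\mu\le e^{2\mu}$. By Markov's inequality, their average $\bar Y$ satisfies

$$P(\bar Y>2\mu+u/R)\le e^{-u}.\tag{2}$$

### A.1 Proof of Theorem 3.1

**Part (a).** This part holds in every lane environment. Aborting reaches $\bot$ and stays there, so assume that $g\ne\bot$. Then $s$ is either a short word or a lane word. If $s$ is short, $g$ extends $s$ by $h$ letters, and $\pi^*$ plays those letters. If $s=x_{i,t}$, there are two cases.

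- Suppose $g=x_{i,t+h}$. While more than $2n$ steps remain, the current position is below $\ell$, so coasting advances. Afterwards $\pi^*$ plays the first letter of $g$. This letter is a key at each remaining open state, and it advances at each gate.
- Otherwise $g$ lies in no lane, and $h=T-n-t+|g|$. At lane position $u$, the remaining horizon exceeds $|g|+n$ exactly when $u<\ell$. Thus $\pi^*$ coasts at open states, plays letters at gates, and then spells $g$.

We prove part (b) in four steps.

**Step 1: three statistics of a random lane.** Draw all the words $x_{i,t}$ independently and uniformly from $X$. We will later condition on their being distinct.

Fix a policy $\pi$, and let $I=\{n+1,\dots,2n\}$. For $s,y\in X$ and $h\in I$, put

$$f_h(s,y)=1-\pi(\mathsf{coast}\mid s,y,h).$$

Let $\varphi_h$ be the mean of $f_h$ over $X^2$, and let $\varphi$ be the mean of $\varphi_h$ over $I$.

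The first statistic measures how often $\pi$ declines to coast at the gates:

$$V_i=\frac1{nN}\sum_{h\in I}\sum_{y\in X}f_h(x_{i,T-h},y),\qquad\mathbb EV_i=\varphi.$$

For the second statistic, define

$$Z_i=\frac1{n(T-4n)}\sum_{h\in I}\ \sum_{0\le t<T-4n}f_h(x_{i,t},x_{i,t+h}),\qquad U_i=\max\{0,\varphi/2-Z_i\}.$$

For fixed $h$, each summand has mean $\varphi_h$ and variance at most $\varphi_h$. It shares a word with at most two other summands. The average over $t$ therefore has variance at most $3\varphi_h/(T-4n)\le6\varphi_h/T$. By convexity of the variance, $\operatorname{Var}Z_i\le6\varphi/T$.

If $\varphi>0$, the inequality $u-\varphi/2\le u^2/(2\varphi)$ with $u=\varphi-Z_i$ gives

$$\mathbb EU_i\le\frac{\operatorname{Var}Z_i}{2\varphi}\le\frac3T.$$

If $\varphi=0$, then $U_i=0$.

Call an episode *lucky* if its first action other than $\mathsf{coast}$ occurs before time $\ell$ and is a key. The third statistic is the probability of a lucky episode in lane $i$ when the command is uniform on $X$:

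$$W_i=\frac1N\sum_{y\in X}\sum_{t<\ell}\Big[\prod_{u<t}\pi(\mathsf{coast}\mid x_{i,u},y,T-u)\Big]\,\pi(\mathrm{Key}_{i,t}\mid x_{i,t},y,T-t).$$

Here $\mathrm{Key}_{i,t}$ is the set of keys at position $t$ of lane $i$. Given $x_{i,0},\dots,x_{i,t}$, each letter belongs to this set with probability at most $2n/T^2$. The probabilities of first ceasing to coast at the various times sum to at most one. Hence $\mathbb EW_i\le2n/T^2\le1/(2T)$.

**Step 2: choosing the environment.** Each of $V_i$, $U_i$ and $W_i$ lies in $[0,1]$ and depends only on lane $i$. Put $\lambda=N/T^4$, so that $\ln|\Pi|\le\lambda$ and $3\lambda/R=3/T$. By (2), each of the bounds

$$\bar V\le2\varphi+\frac3T,\qquad\bar U\le\frac9T,\qquad\bar W\le\frac4T\tag{3}$$

fails with probability at most $e^{-3\lambda}$. We require all three for every member of $\Pi$, and the last one also for every greedy version. The total failure probability is at most $4e^{-2\lambda}$.

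The number of lane words is $Q\le RT=N/T^2$. Since $1-u\ge e^{-2u}$ on $[0,1/2]$, they are distinct with probability

$$\prod_{j<Q}(1-j/N)\ge e^{-Q^2/N}\ge e^{-\lambda}.$$

Conditionally on distinctness, all the required bounds hold with probability at least $1-4e^{-\lambda}>0$. Fix such lanes.

At least $N/2$ words are goals, so $p(y)\le2/N$ for every $y$. A successful episode in lane $i$ must play a letter at the gate $x_{i,T-h}$ for each $h\in I$. Given the command $y$, its probability is thus at most $f_h(x_{i,T-h},y)$ for each such $h$. Averaging gives $J(\pi)\le2\bar V$.

The greedy policy declines to coast only where $f_h\ge1/2$, so $J(\pi^{\rm gr})\le4\bar V$. Therefore

$$\max\{J(\pi),J(\pi^{\rm gr})\}\le8\varphi+\frac{12}T.\tag{4}$$

Call an episode distribution *admissible* if each initial state has mass at most $2/R$ and the lucky episodes have total mass at most $9/T$. By (3), every member of $\Pi$ and every greedy version is lucky with probability at most $2\bar W\le8/T$. All $\Pi$-generated data are therefore admissible. We prove (1) for every admissible $\mathcal D$.

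**Step 3: declining to coast has a large loss.** Let $\Lambda(\pi)$ be the expected *sum* of the losses over the tuples of an episode whose first state is not $\bot$. Let $\mu_i\le2/R$ be the mass of episodes that start in lane $i$ and coast at all times before $\ell$. Every other episode is lucky or ends at $\bot$. Hence

$$\sum_i\mu_i\ge\sigma(\mathcal D)-\frac9T.$$

An episode counted by $\mu_i$ contains the tuple $(x_{i,t},\mathsf{coast},x_{i,t+h},h)$ for every term of $Z_i$. Since $-\ln(1-f)\ge f$ and $n(T-4n)\ge T^{3/2}/4$,

$$\frac{4\Lambda(\pi)}{T^{3/2}}\ \ge\ \sum_i\mu_iZ_i\ \ge\ \frac\varphi2\sum_i\mu_i-2\bar U\ \ge\ \frac{\sigma(\mathcal D)\varphi}2-\frac{45}{2T}.$$

Combining this with (4) gives

$$\sigma(\mathcal D)\max\{J(\pi),J(\pi^{\rm gr})\}\le\frac{64\Lambda(\pi)}{T^{3/2}}+\frac{372}T.\tag{5}$$

**Step 4: a goal-blind policy has a small loss.** We may assume that $L_{\mathcal D}(\pi)$ is finite, since otherwise the gap is infinite. Define $b\in\mathcal B$ as follows.

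- Away from $\bot$, it coasts with probability $T/(T+1)$. Each other action has probability $1/((T+1)(T^2+1))\ge T^{-4}$.
- At $\bot$, it plays $\pi(\cdot\mid\bot,\bot,h)$.

The tuples labeled $\mathsf{coast}$ contribute at most $\frac{T(T+1)}2\ln(1+1/T)\le T$ to $\Lambda(b)$. We count the other tuples that start away from $\bot$ in three cases.

- If the episode coasts until time $\ell$, these tuples start in the last $2n$ steps. There are at most $n(2n+1)\le T$ of them.
- If the episode stops coasting earlier and is not lucky, it enters $\bot$ immediately. That one action occurs in at most $T$ tuples.
- A lucky episode has at most $T^2$ tuples, and such episodes have mass at most $9/T$.

The expected count is at most $10T$, and each of these tuples costs at most $4\ln T$. Thus $\Lambda(b)\le41T\ln T$.

A tuple that starts at $\bot$ also ends there, so $b$ and $\pi$ have equal loss on it. Consequently,

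$$\Lambda(\pi)=\Lambda(b)+\frac{T(T+1)}2\big(L_{\mathcal D}(\pi)-L_{\mathcal D}(b)\big)\le41T\ln T+T^2\operatorname{gap}_{\mathcal D}(\pi).$$

Substituting into (5) and using $T\ge100$ proves (1). ∎

### A.2 Proof of Corollary 3.2

Use the environment chosen in Appendix A.1. Part (a) is (1) with $\sigma(\mathcal D)=1$.

For part (b), let $\mathcal D_k$ be the empirical buffer after $k$ new episodes. Let $J_k$ be the success probability of episode $k$ given the past, and put $A_k=\sum_{j\le k}J_j$. The strong law for bounded martingale differences gives three facts, almost surely:

- The frequency of each initial state tends to $1/R$.
- The frequency of lucky episodes has limit superior at most $8/T$.
- The frequency of successes is $A_k/k+o(1)$.

The finite initial buffer does not affect these limits. Thus $\mathcal D_k$ is eventually admissible, and $\sigma(\mathcal D_k)\ge A_k/k-o(1)$.

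Appendix A.1 proves (1) simultaneously for all admissible distributions and all members of $\Pi$. It follows that $A_kJ_{k+1}\le k(\varepsilon+o(1))$. Summing,

$$A_K^2=\sum_{k=0}^{K-1}\big(2A_kJ_{k+1}+J_{k+1}^2\big)\le(\varepsilon+o(1))K^2.$$

The third fact above completes the proof. ∎

### A.3 Proof of Proposition 3.3

There are at most $|\mathcal S|^{|\mathcal S||\mathcal A|}4^{|\mathcal S|}$ environments of the stated form. For each, place in $\Pi_\beta$ the conditional distribution of the action given $(s,g,h)$ in the relabeled data of $\beta$. Extend it arbitrarily to inputs of probability zero.

This policy minimizes the loss among all policies. Every minimizer over a superset of $\Pi_\beta$ must therefore agree with it on inputs of positive probability.

At such an input $(s,g,h)$, any action that the minimizer can play begins a data segment that reaches $g$ in $h$ steps. Let $s'$ be the next state, which is determined by the action. Either $h=1$ and $s'=g$, or $(s',g,h-1)$ also has positive probability. Induction on $h$ proves the claim. ∎

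### A.4 Proof of Theorem 3.4

Draw the decoy outcomes independently and uniformly, and also write $z(s,a)$ for the outcome of a direct action. Put $\lambda=K\ln(4|\Pi|)$ and $\delta^2=\gamma/2+\lambda/N$.

**Step 1: each fit is close to the table-blind predictor.** Fix $k<K$ and a sequence $\pi_2,\dots,\pi_{k+1}$ in $\Pi$. Abbreviate $\pi=\pi_{k+1}$, $\beta=\beta_k$ and $b=b_k$. The policy $\beta$ has full support because it includes $\pi_1$. Define

$$q_s(g)=\sum_a\beta(a\mid s)\bar P(g\mid a),\qquad H_s=\frac12\sum_gq_s(g)\sum_a\Big(\sqrt{\pi(a\mid s,g)}-\sqrt{b(a\mid s,g)}\Big)^2,$$

$$F_s=\sum_a\beta(a\mid s)\sqrt{\frac{\pi(a\mid s,z(s,a))}{b(a\mid s,z(s,a))}}.$$

The variables $F_s$ are independent. Since $\beta(a\mid s)\bar P(g\mid a)=q_s(g)b(a\mid s,g)$, we have $\mathbb EF_s=1-H_s\le e^{-H_s}$. By Markov's inequality, with probability at least $1-e^{-\lambda}$,

$$\prod_sF_s\le\exp\Big(\lambda-\sum_sH_s\Big).\tag{6}$$

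For a fixed policy and initial state, the probability of succeeding through a decoy has expectation at most $1/m$ over the table. By (2), its average over initial states is at most $2/m+\lambda/N$, except with probability $e^{-\lambda}$.

Over all sequences and policies, there are at most $(2|\Pi|)^K<e^\lambda$ such events. Fix a table for which all the bounds hold.

For a sequence satisfying the hypothesis, Jensen's inequality gives $N^{-1}\sum_s\ln F_s\ge-\gamma/2$. By (6), at every iteration,

$$\frac1N\sum_sH_s\le\delta^2.\tag{7}$$

**Step 2: direct actions gain probability slowly.** For an initial state $s$, let $x_k(s)$ be the probability that $\beta_k$ plays a direct action. Let $v_{k+1}(s)$ be the corresponding probability for $\pi_{k+1}$ under a uniform command. Omitting $s$ from the notation,

$$x_{k+1}=x_k+\frac{v_{k+1}-x_k}{k+1}.$$

Write $a_g$ for the direct action of goal $g$. Under a uniform command, $b_k$ plays a direct action with probability

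$$\frac1m\sum_g\frac{\beta_k(a_g\mid s)}{\beta_k(a_g\mid s)+(1-x_k)/m}\le x_k,$$

where the inequality follows from concavity.

If $x_k\le1/2$, then $q_s(g)\ge1/(2m)$ for every $g$. Apply the triangle inequality to the vectors $\sqrt{\pi/m}$ and $\sqrt{b/m}$, indexed by goals and direct actions. This gives

$$\sqrt{v_{k+1}}\le\sqrt{x_k}+2\sqrt{H_s}.$$

Set $y_k=\min\{x_k,1/2\}$. For every $s$, we obtain

$$y_{k+1}\le y_k+\frac{4\sqrt{y_kH_s}+4H_s}{k+1},\qquad v_{k+1}\le2y_k+8H_s.\tag{8}$$

For $x_k\le1/2$ these follow from the preceding inequality, and for $x_k>1/2$ they are immediate.

Let $Y_k$ be the average of $y_k$ over initial states, so that $Y_1=1/m$. By (7), (8) and Cauchy–Schwarz,

$$Y_{k+1}\le Y_k+\frac{4\delta\sqrt{Y_k}+4\delta^2}{k+1}.$$

Put $r_k=m^{-1/2}+\delta+4\delta\sum_{j=2}^k1/j$. If $Y_k\le r_k^2$, then $r_k\ge\delta$ gives

$$Y_{k+1}\le r_k^2+\frac{8\delta r_k}{k+1}\le r_{k+1}^2.$$

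By induction, $\sqrt{Y_k}\le m^{-1/2}+\delta(1+4\ln k)$.

Finally, success occurs through either a direct action or a decoy. Therefore

$$J(\pi_{k+1})\le2Y_k+8\delta^2+\frac2m+\delta^2\le\frac6m+\big(4(1+4\ln k)^2+9\big)\delta^2\le\frac6m+64(1+\ln K)^2\delta^2.$$

This is the stated bound. ∎
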